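# A restart proof of the convergence of general alternative regularization methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a nonempty closed convex subset $C$ of a real Hilbert space, consider a nonexpansive mapping $T:C\to C$ having a fixed point and a Lipschitzian strong pseudo-contraction $h:C\to C$. Suppose that $(\lambda_n)\subset(0,1)$ satisfies (i) $\lambda_n\to0$, (ii) $\sum\lambda_n=\infty$, and (iii) $\sum|\lambda_{n+1}-\lambda_n|<\infty$ or $\lambda_{n+1}/\lambda_n\to1$. Yang and He proved that the iterates $x_{n+1}=T(\lambda_nh(x_n)+(1-\lambda_n)x_n)$ converge strongly to the solution $x^*$ of the variational inequality for $I-h$ on $\operatorname{Fix}(T)$. We give a short self-contained proof. Since all orbits merge, the iteration may be restarted at $x^*$ itself at a late time, and it suffices to examine the one step at which it would first leave a ball around $x^*$. Neither a boundedness proof for $(x_n)$ nor a convergence lemma for recursive inequalities is needed. Under (i) and (ii) alone, the same argument yields Yang and He's theorems for averaged mappings and their finite products, provided that a common fixed point exists and the averaging parameters stay in a compact subinterval of $(0,1)$.

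**MSC:** 47H09; 47H10; 65K10

**Keywords:** nonexpansive mapping; strong pseudo-contraction; alternative regularization method; hybrid steepest descent method; first exit time

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The mapping $T:C\to C$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ on $C$, and its fixed point set $\operatorname{Fix}(T)$ is nonempty. The mapping $h:C\to C$ is $L$-Lipschitzian and $\alpha$-strongly pseudo-contractive, where $L>0$ and $0\le\alpha<1$:

$$\|h(x)-h(y)\|\le L\|x-y\|,\qquad \langle h(x)-h(y),x-y\rangle\le\alpha\|x-y\|^2,\qquad x,y\in C. \tag{1.1}$$

Put $F=I-h$. For a nonempty closed convex set $K\subset C$, the variational inequality problem on $K$ asks for $x^*\in K$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\qquad \forall x\in K. \tag{1.2}$$

The methods below solve such problems on fixed point sets. Their parameters $(\lambda_n)\subset(0,1)$ are subject to some or all of the following conditions:

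(i) $\lambda_n\to0$;

(ii) $\sum_{n=0}^\infty\lambda_n=\infty$;

(iii) $\sum_{n=0}^\infty|\lambda_{n+1}-\lambda_n|<\infty$ or $\lambda_{n+1}/\lambda_n\to1$.

The prototype is Halpern's process [1]. The two alternatives in (iii) go back to Wittmann [2] and Xu [3], respectively.

**Theorem 1.1** ([2, 3]) *Let $u,x_0\in C$ and assume* (i)–(iii). *Then the iterates $x_{n+1}=\lambda_nu+(1-\lambda_n)Tx_n$ converge strongly to the fixed point of $T$ nearest to $u$.*

Moudafi [4] replaced the anchor $u$ by a contraction, and Xu [5] moved the convex combination inside $T$. Colao, Leuştean, López and Martín-Márquez combined the two changes. In Hilbert space their result reads as follows.

**Theorem 1.2** ([6, Theorem 3.4]) *Let $f:C\to C$ be a contraction, let $x_0\in C$, and assume* (i)–(iii). *Then the iterates $x_{n+1}=T(\lambda_nf(x_n)+(1-\lambda_n)x_n)$ converge strongly to the solution of the variational inequality for $I-f$ on $\operatorname{Fix}(T)$.*

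The main theorem of Yang and He [7], which is Theorem 3.1 below, allows $h$ in place of $f$. Their method is a form of Yamada's hybrid steepest descent method [8], since $z_n=x_n-\lambda_nFx_n$ satisfies $z_{n+1}=(I-\lambda_{n+1}F)Tz_n$. For that method the two alternatives in (iii) were treated in [8] and by Xu and Kim [9].

Theorem 3.1 can be reduced to Theorem 1.2, because $I-\mu F$ is a contraction for small $\mu>0$. Reductions of such schemes to Halpern's process are given in [10–12]. These reductions leave the work inside the theorem they quote. The direct proofs in [6, 7, 9] have four stages:

1. Show that $(x_n)$ is bounded.
2. Show that $x_{n+1}-x_n\to0$, using a convergence lemma from [3] for inequalities of the form $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n+\sigma_n$.
3. Show that $\limsup_n\langle Fx^*,x^*-x_n\rangle\le0$.
4. Derive a recursion for $\|x_n-x^*\|^2$ and apply the lemma again.

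For averaged mappings, [7] relies on a further lemma on real sequences, taken from [13].

The purpose of this paper is to give a simpler proof. We restart the iteration *at the solution, at a late time*, and follow it only until it first leaves a ball around the solution. Up to that moment it lies in the ball, so the boundedness stage disappears. Its first increment is already small, so the increments only have to stay small, and this is an immediate induction. The distance to $x^*$ is estimated at the exit step alone. Thus both applications of the convergence lemma disappear, and so does the additional lemma for averaged mappings.

The theorems are those of [7], and Lemmas 2.1–2.3 and the one-step estimate (3.5) are standard. Comparing two orbits in order to choose a convenient initial point is also a known device: in [14] and [15, Theorem 30.1] it is used to start Halpern's process at its anchor. Examining an index at which the distance to the solution increases is the idea of Maingé's lemma [16]; compare also the arguments of Yamada and Ogura [17]. Our contribution is the late restart at $x^*$ combined with the first exit, of which we know no earlier use for these methods.

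Section 2 proves three elementary facts. Section 3 treats one mapping and Section 4 a finite family. Our notation is as follows:

1. $\to$ denotes convergence in norm.
2. $\omega_w(u_m)$ is the set of weak limits of subsequences of $(u_m)$.
3. $G_\lambda=\lambda h+(1-\lambda)I=I-\lambda F$, which maps $C$ into $C$ for $0\le\lambda\le1$.

## 2 Preliminaries

Only the following textbook facts [15] are used without proof:

- Banach's contraction principle.
- Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed.
- The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and a point $z\in K$ equals $P_Ky$ if and only if $\langle y-z,x-z\rangle\le0$ for all $x\in K$.

The first lemma includes Browder's demiclosedness principle.

**Lemma 2.1** *The set $\operatorname{Fix}(T)$ is closed and convex. If $(u_m)\subset C$ is bounded and $u_m-Tu_m\to0$, then $\omega_w(u_m)\subset\operatorname{Fix}(T)$.*

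*Proof* For $z\in C$, the function $\varphi_z(x)=\|x-Tz\|^2-\|x-z\|^2$ is affine and continuous. A point $x\in C$ is fixed if and only if $\varphi_z(x)\le0$ for all $z\in C$ (for the "if" part, take $z=x$). This gives the first assertion.

Let $w\in\omega_w(u_m)$, so that $w\in C$. From $\|u_m-Tw\|\le\|u_m-Tu_m\|+\|u_m-w\|$ we get $\limsup_m\varphi_w(u_m)\le0$. Since $\varphi_w$ is weakly continuous, $\|w-Tw\|^2=\varphi_w(w)\le0$. □

**Lemma 2.2** *Put $c=(1-\alpha)/2$ and $\mu=(1-\alpha)/(1+L^2)$. For $0<\lambda\le\mu$,*

$$\|G_\lambda x-G_\lambda y\|\le(1-c\lambda)\|x-y\|,\qquad x,y\in C. \tag{2.1}$$

*Moreover,* (1.2) *has exactly one solution on each nonempty closed convex set $K\subset C$.*

*Proof* Expand the square and use (1.1). This bounds $\|G_\lambda x-G_\lambda y\|^2$ by $\|x-y\|^2$ times

$$(1-\lambda)^2+2\alpha\lambda(1-\lambda)+L^2\lambda^2\le1-2(1-\alpha)\lambda+(1+L^2)\lambda^2\le1-(1-\alpha)\lambda\le(1-c\lambda)^2.$$

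The solutions of (1.2) are exactly the fixed points of the contraction $P_KG_\mu:K\to K$. □

The last lemma is not needed for the main theorem.

**Lemma 2.3** *If $p\in\operatorname{Fix}(T)$, $x\in C$ and $0\le\beta\le1$, then*

$$\|(1-\beta)x+\beta Tx-p\|^2\le\|x-p\|^2-\beta(1-\beta)\|x-Tx\|^2.$$

*Proof* With $e=Tx-x$, the inequality $\|x-p+e\|\le\|x-p\|$ says that $2\langle x-p,e\rangle\le-\|e\|^2$. Insert this in the expansion of $\|x-p+\beta e\|^2$. □

## 3 Algorithms for one mapping

We begin with the main theorem of [7].

**Theorem 3.1** *Let $T:C\to C$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$, let $h:C\to C$ satisfy* (1.1), *and let $(\lambda_n)\subset(0,1)$ satisfy* (i)–(iii). *For every $x_0\in C$, the sequence*

$$x_{n+1}=T\bigl(\lambda_nh(x_n)+(1-\lambda_n)x_n\bigr),\qquad n\ge0, \tag{3.1}$$

*converges strongly to the unique $x^*\in\operatorname{Fix}(T)$ such that*

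$$\langle x^*-h(x^*),x-x^*\rangle\ge0,\qquad\forall x\in\operatorname{Fix}(T). \tag{3.2}$$

*Proof* The point $x^*$ exists and is unique by Lemmas 2.1 and 2.2. Suppose that $x_n\not\to x^*$, and choose $\varepsilon$ with $0<\varepsilon<\limsup_n\|x_n-x^*\|\le\infty$. Let $B=\{x\in C:\|x-x^*\|\le\varepsilon\}$. The Lipschitzian mapping $F$ is bounded in norm on $B$ by some constant $M$.

*Step 1: restart at $x^*$.* Take any $m$ so large that $\lambda_k\le\mu$ for all $k\ge m$, and define

$$y_m=x^*,\qquad y_{k+1}=TG_{\lambda_k}y_k\quad(k\ge m).$$

By (2.1) and (ii),

$$\|x_{k+1}-y_{k+1}\|\le\|x_m-x^*\|\prod_{j=m}^k(1-c\lambda_j)\to0\qquad(k\to\infty).$$

Hence $(y_k)$ leaves $B$. Let $n=n_m\ge m$ be the first index with $y_{n+1}\notin B$, and put $u_m=G_{\lambda_n}y_n$. Then $Tu_m=y_{n+1}$ and $\|u_m-y_n\|\le M\lambda_n$, so

$$\|y_n-x^*\|\le\varepsilon<\|Tu_m-x^*\|\le\|u_m-x^*\|\le\varepsilon+M\lambda_n. \tag{3.3}$$

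*Step 2: the points $u_m$ violate the variational inequality.* Take the inner product of

$$u_m-x^*=(G_{\lambda_n}y_n-G_{\lambda_n}x^*)-\lambda_nFx^*$$

with $u_m-x^*$. By (2.1) and $\|y_n-x^*\|\le\|u_m-x^*\|$,

$$\|u_m-x^*\|^2\le(1-c\lambda_n)\|u_m-x^*\|^2-\lambda_n\langle Fx^*,u_m-x^*\rangle.$$

Therefore

$$\langle Fx^*,u_m-x^*\rangle\le-c\|u_m-x^*\|^2\le-c\varepsilon^2. \tag{3.4}$$

The sequence $(u_m)$ is bounded by (3.3), so it has a weak cluster point $w$. By (3.4), $\langle Fx^*,w-x^*\rangle\le-c\varepsilon^2<0$. Thus $w\notin\operatorname{Fix}(T)$, by (3.2).

*Step 3: the points $u_m$ are almost fixed.* Put $d_k=\|y_{k+1}-y_k\|$. Since $y_m=Ty_m$, we have $d_m\le M\lambda_m$. For $m<k\le n$ we have $y_{k-1}\in B$, so (2.1) gives

$$d_k\le\|G_{\lambda_k}y_k-G_{\lambda_{k-1}}y_{k-1}\|\le(1-c\lambda_k)d_{k-1}+M|\lambda_k-\lambda_{k-1}|. \tag{3.5}$$

The right side is at most $d_{k-1}+M|\lambda_k-\lambda_{k-1}|$. It is also a convex combination of $d_{k-1}$ and $\frac Mc|1-\lambda_{k-1}/\lambda_k|$. By induction we obtain both

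$$d_n\le M\lambda_m+M\sum_{k>m}|\lambda_k-\lambda_{k-1}|\qquad\text{and}\qquad d_n\le\max\Bigl\{M\lambda_m,\ \frac Mc\sup_{k>m}\Bigl|1-\frac{\lambda_{k-1}}{\lambda_k}\Bigr|\Bigr\}.$$

By (i) and (iii), one of these bounds tends to $0$ as $m\to\infty$. Hence $\|u_m-Tu_m\|\le M\lambda_n+d_n\to0$. Lemma 2.1 now gives $w\in\operatorname{Fix}(T)$, contradicting Step 2. □

**Remark** Steps 1 and 2 do not use (iii). They use only that the mapping applied after $G_{\lambda_k}$ is nonexpansive and fixes $x^*$, so this mapping may depend on $k$. They therefore prove the following statement.

**(E)** *Assume* (i) *and* (ii). *Let $x^*$ solve* (1.2) *on a nonempty closed convex set $K\subset C$, and let $U_k:C\to C$ be nonexpansive mappings that fix $x^*$. Suppose that the iterates $x_{k+1}=U_kG_{\lambda_k}x_k$ do not converge to $x^*$. Then there are constants $\varepsilon>0$, $M\ge0$ and, for all large $m$, indices $n_m\ge m$ and points $u_m\in C$ such that*

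$$\varepsilon<\|U_{n_m}u_m-x^*\|\le\|u_m-x^*\|\le\varepsilon+M\lambda_{n_m}\qquad\text{and}\qquad\omega_w(u_m)\not\subset K. \tag{3.6}$$

For averaged mappings, (3.6) by itself forces the $u_m$ to be almost fixed.

**Theorem 3.2** *Let $T$, $h$ and $x^*$ be as in Theorem* 3.1, *and let $(\lambda_n)\subset(0,1)$ satisfy* (i) *and* (ii). *Put $T_n=(1-\beta_n)I+\beta_nT$, where $0<\beta_*\le\beta_n\le\beta^*<1$. For every $x_0\in C$, the sequence*

$$x_{n+1}=T_n\bigl(\lambda_nh(x_n)+(1-\lambda_n)x_n\bigr),\qquad n\ge0,$$

*converges strongly to $x^*$.*

*Proof* Suppose not, and apply (E) with $U_k=T_k$ and $K=\operatorname{Fix}(T)$. By Lemma 2.3 and (3.6),

$$\beta_*(1-\beta^*)\|u_m-Tu_m\|^2\le(\varepsilon+M\lambda_{n_m})^2-\varepsilon^2\to0.$$

Lemma 2.1 gives $\omega_w(u_m)\subset K$, contradicting (3.6). □

## 4 Algorithm for several mappings

Now let $T_1,\dots,T_N:C\to C$ be nonexpansive, and write $T_i^n=(1-\beta_i^n)I+\beta_i^nT_i$. The existence of a common fixed point, assumed below, is implicit in [7, Theorem 4.1].

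**Theorem 4.1** *Suppose that $K=\bigcap_{i=1}^N\operatorname{Fix}(T_i)\ne\emptyset$, that $h:C\to C$ satisfies* (1.1), *that $(\lambda_n)\subset(0,1)$ satisfies* (i) *and* (ii), *and that $0<\beta_*\le\beta_i^n\le\beta^*<1$ for all $i$ and $n$. For every $x_0\in C$, the sequence*

$$x_{n+1}=T_N^n\cdots T_1^n\bigl(\lambda_nh(x_n)+(1-\lambda_n)x_n\bigr),\qquad n\ge0,$$

*converges strongly to the unique solution $x^*$ of* (1.2) *on $K$.*

*Proof* The point $x^*$ exists and is unique by Lemmas 2.1 and 2.2. Suppose that $x_n\not\to x^*$, and apply (E) with $U_k=T_N^k\cdots T_1^k$. Put $v_m^0=u_m$ and $v_m^i=T_i^{n_m}v_m^{i-1}$ for $1\le i\le N$, so that $v_m^N=U_{n_m}u_m$. Adding the $N$ inequalities supplied by Lemma 2.3 and using (3.6), we get

$$\beta_*(1-\beta^*)\sum_{i=1}^N\|v_m^{i-1}-T_iv_m^{i-1}\|^2\le(\varepsilon+M\lambda_{n_m})^2-\varepsilon^2\to0.$$

Since $\|v_m^i-v_m^{i-1}\|\le\|v_m^{i-1}-T_iv_m^{i-1}\|$, it follows that $v_m^i-u_m\to0$ for each $i$. Consequently

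$$\|u_m-T_iu_m\|\le2\|u_m-v_m^{i-1}\|+\|v_m^{i-1}-T_iv_m^{i-1}\|\to0,\qquad1\le i\le N.$$

Lemma 2.1 gives $\omega_w(u_m)\subset K$, contradicting (3.6). □
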